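\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\qed}{\hfill$\Box$\bigskip}
\newcommand{\remarks}{\noindent{\bf Remarks.}\ \ }
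\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Recovery within a Polylogarithmic Factor of the Oracle\\ in Arbitrarily Coherent Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal space greedy methods recover a signal that is sparse in a redundant dictionary with nearly the error of an oracle that knows its support. They require near-optimal projections, which are hard to compute when the dictionary is coherent. We show that for generic coefficients no such projections are needed. For every unit norm tight frame of polylogarithmic redundancy, whatever its coherence, and for every support of size $k$, a randomized greedy method recovers the signal in polynomial time from $k\,\mathrm{polylog}(n)$ measurements, with squared error $k\sigma^2\,\mathrm{polylog}(n)$. Recovery is exact when there is no noise. The coefficients may be Gaussian, or may be arbitrary numbers of polynomial dynamic range subject to a small random relative perturbation. The method extends the support by the atoms that are correlated with those it has selected. We prove that until this extension reaches an atom, the run reveals almost nothing about the coefficient of that atom.
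\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a signal $\x\in\RR^d$ is observed through
\begin{equation}\label{eq:model}
\y=\M\x+\e,\qquad \x=\D\al,
\end{equation}
where $\M\in\RR^{m\times d}$ is a sensing matrix, $\D\in\RR^{d\times n}$ is a dictionary with unit norm columns $\vd_j$, and $\al$ is supported on an unknown set $T$ of at most $k$ indices. The sensing matrix has the $\D$-RIP~\cite{CENR} of order $s$ with constant $\delta$ if
$$
(1-\delta)\norm{\vv}_2^2\le\norm{\M\vv}_2^2\le(1+\delta)\norm{\vv}_2^2
$$
whenever $\vv$ is a combination of at most $s$ atoms. For any $\D$, a normalized Gaussian matrix with $O(\delta^{-2}s\log n)$ rows has this property with high probability.

If $\e$ is white Gaussian noise of variance $\sigma^2$, an oracle that knows $T$ has squared error of order $k\sigma^2$. Exhaustive search over supports loses only a factor $\log n$. The question is whether an efficient method can come close to this when the atoms are highly correlated.

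{\bfseries Signal space methods.} Davenport, Needell and Wakin~\cite{DNW} adapted CoSaMP to the model~\eqref{eq:model}. Giryes and Needell~\cite{GN1,GN2} proved that this method has error $O(k\sigma^2\log n)$, provided it is given near-optimal projections onto the set of sparse signals. They construct such projections when $\D$ is incoherent or has the RIP. For coherent dictionaries they use $\epsilon$-OMP~\cite{GE}, which adds to the support all atoms that are strongly correlated with a selected one. It does well in their experiments, but they leave its guarantees as a projection open.

The difficulty is real. Sparse approximation is hard even if the support may be enlarged by an almost polynomial factor~\cite{FKT}. Under complexity assumptions, efficient methods with sparse output must also pay for the restricted condition number~\cite{ZWJ,LMW}. Positive results therefore assume more. The $\ell_1$-analysis method handles tight frames, but needs $\D^*\x$ to be compressible~\cite{CENR,KNW}, which already fails for spikes and sines. Rescaled Lasso handles dictionaries whose ill-conditioning has low rank~\cite{KKMR}.

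\subsection{Generic coefficients}

Another way around the worst case is to ask only for typical signals. Cand\`es and Plan~\cite{CP}, building on Tropp~\cite{Tropp}, obtain the near-oracle bound for the Lasso when the support and the signs are random, the norm $\norm{\D}$ is moderate, and the coherence is $O(1/\log n)$. Chandrasekaran, Meka and Stavropoulos~\cite{CMS} treat arbitrary dictionaries with a uniformly random support. Their error bound is at least of order $k^2\sigma\norm{\x}_2$, so it grows with the signal and is far from that of the oracle.

Supports are seldom uniformly random in applications. They tend to form clusters of correlated atoms, as in the block model of~\cite{GN2}. We therefore let the support be arbitrary, and place the randomness in the values, in the spirit of smoothed analysis~\cite{ST,BV}.

\begin{defn}\label{def:smooth}
Let $\phi\ge1$. A random vector $\al$ supported on a fixed set $T$ is \emph{$\phi$-smooth} if for each $i\in T$, conditionally on $\e$ and on the other coefficients, $\alpha_i$ has a density $f$ with $\abs{a}f(a)\le\phi$ for all $a$.
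\end{defn}

Independent centered Gaussians with arbitrary unknown variances are $1$-smooth. If $\bar\alpha_i$ are arbitrary nonzero numbers and $\alpha_i=\bar\alpha_i(1+\nu\xi_i)$, with $0<\nu\le1$ and the $\xi_i$ independent and uniform on $[-1,1]$, then $\al$ is $(1/\nu)$-smooth. In both examples the noise is taken independent of $\al$. Smoothness is unaffected by rescaling the atoms.

Our method is Algorithm~\ref{alg:main}. It works with the matrix $\A$ obtained by normalizing the columns of $\M\D$. The soft projection $\Q(S,w)$ that it maintains is defined in Section~\ref{sec:notation}, and its parameters are set in~\eqref{eq:params}.

\begin{algorithm}[ht]
\caption{Randomized greedy selection with soft extension}\label{alg:main}
\begin{algorithmic}
\REQUIRE $\A=[\va_1,\dots,\va_n]$, $\y$, a noise level $\tau$, an amplitude ratio $\Delta$, and parameters $\rho$, $L$.
\ENSURE A support $\hat S$ and a list $\hat J$ of candidate atoms.
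\STATE Initialize $S=\emptyset$ and $w_l=p_l=h_l=0$ for all $l$. At all times $\Q=\Q(S,w)$, and $s_l$, $c_l$, $g_{lj}$ are given by~\eqref{eq:scores}. Call atom $l$ \emph{live} if $s_l>\Delta^{-2}$.
\FOR{rounds $t=1,\dots,R$}
\LOOP
\STATE Draw one option, with probability proportional to its weight: \emph{stop} has weight $e^{\kappa}$, and $(j,\pm)$ has weight $\exp(\pm c_j/\theta_t)$ for each $j$ with $s_j>0$.
\STATE If \emph{stop} was drawn, end the round. Otherwise call $j$ a \emph{seed}.
\STATE Charge each live atom $l$: $h_l\leftarrow h_l+g_{lj}^2$.
\STATE Promote each atom with $h_l\ge\eta$: $p_l\leftarrow\max(p_0,Fp_l)$ and $h_l\leftarrow0$.
\STATE Extend the support: $S\leftarrow S\cup\{j\}\cup\{l:p_l=1\}$.
\STATE Rebalance: while some live atom $l$ has $w_ls_l<p_l$, set $w_l\leftarrow\max(p_l,2w_l)$.
\ENDLOOP
\ENDFOR
\STATE Obtain $\hat S$ from $\Q$ by Lemma~\ref{lem:round} with $\X=\y\y^*$ and $\lambda=3\tau^2$. Set $\hat J=\{l:s_l\le1/2\}$.
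\end{algorithmic}
\end{algorithm}

\subsection{Our contribution}

We prove the near-oracle bound up to a polylogarithmic factor, assuming nothing about the dictionary but a bound on its spectral norm. A unit norm tight frame has $\norm{\D}^2=n/d$, its redundancy, and a union of $r$ orthonormal bases has $\norm{\D}^2=r$.

In the next two theorems $C$ is a sufficiently large absolute constant, $\Delta\ge\max(n,3)$, $0<\beta<1$, and $L$ is any integer with $1\le L\le\log\Delta$. The reader may take $L=1$.

\begin{thm}\label{thm:frames}
Let $\norm{\D}^2\le r$. Let $\al$ be $\phi$-smooth on an arbitrary support of size at most $k$, and let $\e$ be white Gaussian noise of variance $\sigma^2>0$. Put
$$
K_1=(C\log\Delta)^{3L+20}\,r^{1/L}\,k\phi/\beta ,
$$
and suppose that $\M$ has the $\D$-RIP of order $K_1$ with constant $(C\log\Delta)^{-2}$. Then in time polynomial in $m$, $d$, $n$ and $\log\Delta$ one can compute a combination $\hat\x$ of at most $K_1$ atoms such that
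$$
\norm{\hat\x-\x}_2^2\le K_1\sigma^2 ,
$$
with probability at least $1-2\beta-\PP(\norm{\al}_\infty>\Delta\sigma)$.
\end{thm}

If the coefficients have bounded dynamic range, then the signal-to-noise ratio plays no role at all.

\begin{thm}\label{thm:exact}
Let $\D$, $\al$ and $\e$ be as in Theorem~\ref{thm:frames}, now with any $\sigma\ge0$, and let $b>0$ be given. Put
$$
K_2=(C\log\Delta)^{3L+25}\,r^{1+1/L}\,k\phi/\beta ,
$$
and suppose that $\M$ has the $\D$-RIP of order $K_2$ with constant $(C\log\Delta)^{-2}$. Then in time polynomial in $m$, $d$, $n$ and $\log\Delta$ one can compute $\hat\x$ such that
$$
\norm{\hat\x-\x}_2^2\le K_2\sigma^2 ,
$$
with probability at least $1-2\beta-\PP\big(\abs{\alpha_i}\notin[b/\Delta,b]\text{ for some }i\in T\big)$. In particular, $\hat\x=\x$ with this probability when $\sigma=0$.
\end{thm}

\remarks

\noindent{\bfseries 1.} For standard Gaussian coefficients take $b=n$, $\Delta=n^4$ and $\beta=1/\log n$. If $r$ is polylogarithmic in $n$, then $k\,\mathrm{polylog}(n)$ Gaussian measurements give error $k\sigma^2\,\mathrm{polylog}(n)$ at every noise level. There is no condition on the coherence, the spark or any lower restricted eigenvalue of $\D$, and none on the position of the support.\\

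\noindent{\bfseries 2.} Compared with~\cite{CP}, both the incoherence and the random support are removed. The price is a higher power of the logarithm, and random values in place of random signs.\\

\noindent{\bfseries 3.} The choice $\M=\I$ is allowed. If in addition $\sigma=0$ and $\D$ has full spark, then Theorem~\ref{thm:exact} recovers $\al$ itself as long as $K_2\le d$. Thus every full spark unit norm tight frame of polylogarithmic redundancy, used as a sensing matrix, can be decoded efficiently on every support of size up to $d/\mathrm{polylog}(d)$ when the values are Gaussian. Arguments from coherence stop at $\sqrt d$.\\

\noindent{\bfseries 4.} A signal with $k$ active blocks of length $B$ is covered by using $Bk$ in place of $k$. The error is then within a polylogarithmic factor of the block oracle error $Bk\sigma^2$ of~\cite{GN2}.\\

\noindent{\bfseries 5.} The dependence on the redundancy is subpolynomial. Optimizing over $L$ turns the factor $(C\log\Delta)^{3L}r^{1/L}$ into $(C\log\Delta)^{O(1)}\exp\big(O(\sqrt{\log r\,\log(C\log\Delta)})\big)$.\\

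Here is the idea. When a greedy method stops, its residual is controlled by the weighted $\ell_1$ norm of the coefficients it has missed. Atom $i$ is missed only if $\alpha_i$ lies in a short interval, where its score is cancelled by the other atoms. For a fixed interval this is unlikely. But the interval depends on the atoms selected so far, which depend on $\alpha_i$, and this dependence can compound from round to round.

We show that a randomly drawn seed reveals information about $\alpha_i$ only in proportion to its squared correlation with atom $i$. The counter $h_i$ records exactly this quantity. An atom about which something has been revealed is promoted, and after $L+1$ promotions it is in the support. So a missed atom has influenced at most $L$ rounds, however many rounds there are.

Several ingredients come from elsewhere. Extending a support by correlated atoms is the idea of $\epsilon$-OMP~\cite{GE,GN1}. Randomized atom selection appears in~\cite{EY}, and our rule is the exponential mechanism~\cite{MT}. Charging privacy loss separately to each element is due to~\cite{GLMRT,KMS}, and controlling adaptivity by description length is from~\cite{DFHPRR}. The rebalancing step is a regularized form of Forster's scaling~\cite{Forster}, and the promotions resemble Clarkson's reweighting~\cite{Clarkson}.

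\subsection{Organization}

Section~\ref{sec:notation} introduces soft projections. Section~\ref{sec:oracle} discusses the oracle benchmark and the worst case. Section~\ref{sec:main} states the general guarantee for Algorithm~\ref{alg:main} and derives Theorems~\ref{thm:frames} and~\ref{thm:exact} from it. The remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Properties of Soft Projections}
\label{sec:notation}

From now on $\A\in\RR^{m\times n}$ has unit norm columns $\va_j$. We write $\Pj_S$ for the orthogonal projection onto $\range(\A_S)$, and $\Q_S=\I-\Pj_S$. Running times count real arithmetic operations, square roots, exponentials and random draws.

For a set $S$ and weights $w\in[0,\infty)^n$, the \emph{soft projection} $\Q=\Q(S,w)$ is
$$
\Q=\Q_S(\I+\mathbf{G})^{-1},\qquad \mathbf{G}=\Q_S\A\diag(w)\A^*\Q_S .
$$
It is the residual operator of a ridge regression in which the atoms of $S$ are free:
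\begin{equation}\label{eq:ridge}
\vv^*\Q\vv=\min_{\mathbf{z}}\ \norm{\vv-\A\mathbf{z}}_2^2+\sum_{l\notin S}z_l^2/w_l ,
\end{equation}
where $z_l=0$ if $l\notin S$ and $w_l=0$. We put $\dim\Q=\trace(\I-\Q)$. The residual norms, scores and correlations of the atoms are
\begin{equation}\label{eq:scores}
s_l=\va_l^*\Q\va_l,\qquad c_l=\frac{\va_l^*\Q\y}{\sqrt{s_l}},\qquad g_{lj}=\frac{\va_l^*\Q\va_j}{\sqrt{s_ls_j}} ,
\end{equation}
with $0/0=0$. Note that $\abs{g_{lj}}\le1$, and that $s_l=0$ for $l\in S$.

\begin{lem}\label{lem:soft}
Let $\Q=\Q(S,w)$.
\begin{enumerate}
\item[(a)] We have $0\preceq\Q\preceq\I$, and $\Q$ decreases when $S$ or $w$ increases.
\item[(b)] Adding to $S$ an atom $j$ with $s_j>0$ lowers $\y^*\Q\y$ by $c_j^2$, multiplies each $s_l$ by $1-g_{lj}^2$, and raises $\dim\Q$ by at most $1$.
\item[(c)] We have $\dim\Q=\rank(\A_S)+\sum_lw_ls_l$, and $\sum_lw_ls_lg_{lj}^2\le1$ for every $j$.
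\end{enumerate}
\end{lem}
{\em Proof:} Part (a) is immediate from~\eqref{eq:ridge}. By the same formula, the quadratic form after adding $j$ is $\min_z(\vv-z\va_j)^*\Q(\vv-z\va_j)$. Its matrix is $\Q-\Q\va_j\va_j^*\Q/s_j$, which gives (b). For (c), observe that $\Q\mathbf{G}=\Q_S-\Q$. Taking traces gives the first claim. Multiplying by $\Q$ gives $\sum_lw_l\Q\va_l\va_l^*\Q=\Q-\Q^2\preceq\Q$, and evaluating this at $\va_j$ gives the second. \qed

A soft projection is an average of ordinary ones; see~\cite{DKM} for a determinantal formula. We need the following algorithmic form of this fact.

\begin{lem}[Rounding]\label{lem:round}
Given $\Q=\Q(S,w)$, a symmetric matrix $\X$ and $\lambda\ge0$, one can find in polynomial time a set $S'$ with
$$
\trace(\X\Q_{S'})+\lambda\abs{S'}\le\trace(\X\Q)+\lambda\dim\Q .
$$
\end{lem}
{\em Proof:} Take $j\notin S$. Let $\Q^0$ be the soft projection with $w_j$ replaced by $0$, and let $s^0=\va_j^*\Q^0\va_j$. The Sherman--Morrison formula gives
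$$
\Q=\Q^0-\frac{w_j}{1+w_js^0}\,\Q^0\va_j\va_j^*\Q^0 .
$$
Hence $\Q$ is a convex combination of $\Q^0$ and the soft projection with $j$ added to $S$. The right side of the claimed inequality is affine in $\Q$, so one of these two choices does not increase it. Doing this for each $j$ in turn leads to an ordinary projection. Finally, discard linearly dependent atoms. \qed

\begin{lem}\label{lem:noise}
Let $\e$ be white Gaussian noise of variance $\sigma^2$, let $\tau_0^2=4\sigma^2\log(2n)$, and let $K>0$. With probability at least $1-3(2n)^{-K}$, every set $S$ satisfies $\norm{\Pj_S\e}_2^2\le\tau_0^2(\abs S+K)$.
\end{lem}
{\em Proof:} We may assume $\sigma>0$. Since $\E\exp(\norm{\Pj_S\e}_2^2/4\sigma^2)\le2^{\abs S/2}$, the probability of failure is at most $(2n)^{-K}\sum_S(\sqrt2/2n)^{\abs S}\le3(2n)^{-K}$. \qed

\section{The Oracle Benchmark and the Worst Case}
\label{sec:oracle}

This section gives context and is not used in the proofs.

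The oracle estimator is least squares on the true support. Under the $\D$-RIP with constant $\delta$, its mean squared error lies between $\rank(\D_T)\sigma^2/(1+\delta)$ and $\rank(\D_T)\sigma^2/(1-\delta)$, by the computation in~\cite{GN2}. Without knowledge of $T$, a further logarithmic factor is unavoidable even for $\D=\I$. So for polylogarithmic $r$ and $\phi$, our bounds can be improved only in the power of the logarithm.

A bound on $\norm{\D}$ does not by itself make the problem easier. Let $\mathbf{b}_1,\dots,\mathbf{b}_p$ be any unit vectors, let $\mathbf{u}_1,\dots,\mathbf{u}_p$ be the standard basis of $\RR^p$, and put $\gamma=p^{-1/2}$. The $2p$ atoms
$$
\vd_j^{\pm}=(\mathbf{u}_j,\pm\gamma\mathbf{b}_j)/\sqrt{1+\gamma^2}
$$
form a dictionary with $\norm{\D}^2\le2$. If $\mathbf{z}$ is a combination of $k$ of the $\mathbf{b}_j$, then $(\mathbf{0},\mathbf{z})$ is a combination of $2k$ atoms, with coefficients larger by a factor $O(\sqrt p)$. Conversely, an approximation of $(\mathbf{0},\mathbf{z})$ by $K$ atoms gives an equally good approximation of $\mathbf{z}$ by $K$ of the $\mathbf{b}_j$.

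Theorem~\ref{thm:frames} for arbitrary coefficients would therefore solve general sparse approximation, with polynomially bounded coefficients, using only polylogarithmically more atoms than necessary. By~\cite{FKT} this is impossible unless NP has randomized quasi-polynomial time algorithms. Some hypothesis like Definition~\ref{def:smooth} is thus needed.

\section{Main Results}
\label{sec:main}

We analyze Algorithm~\ref{alg:main} for the model $\y=\A\al+\e$. Given $\tau>0$, $\Delta\ge\max(n,3)$ and $\rho\ge1$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\kappa=\lceil64\log\Delta\rceil,\qquad R=\lceil2\log_2\Delta\rceil,\qquad \eta=(4\kappa)^{-4},\\
p_0=\frac{\eta}{96\rho},\qquad F=p_0^{-1/L},\qquad \theta_t=2^{R-t}\,\tau\sqrt{RF/\eta}\quad(0\le t\le R),
\end{gathered}
\end{equation}
where $L$ is an integer with $1\le L\le\kappa$. Note that $R\le\kappa/16$, $R+1\le\kappa/12$, $\theta_R\ge\tau$ and $\theta_0\ge\Delta^2\tau$. An atom enters $S$ at its $(L+1)$-st promotion, if not before. The analysis also uses
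\begin{equation}\label{eq:K}
\Gamma=(3\kappa^3)^L,\qquad H=6\kappa^2\Gamma k\phi/\beta,\qquad K=24\kappa RFH/\eta .
\end{equation}
Thus $K=O\big(\kappa^{12}\Gamma\rho^{1/L}k\phi/\beta\big)$.

\subsection{Theorem Conditions}

The only property of the dictionary that we use is that a small set of atoms cannot be correlated with too many others. Let $\epsilon=\sqrt\eta/2=1/(32\kappa^2)$, and define the extension of a set $S$ by
$$
\ext(S)=\{j:\norm{\Pj_S\va_j}_2\ge\epsilon\}.
$$
We assume the growth condition
\begin{equation}\label{eq:growth}
\abs{\ext(S)}\le\rho\,(\abs S+k)\qquad\text{whenever }\abs S\le7K/\eta .
\end{equation}
It holds trivially with $\rho=n/k$. For frames it holds with $\rho$ of the order of the redundancy, up to logarithms, and it survives compression.

\begin{lem}\label{lem:frame}
Let $\norm{\D}^2\le r$, and let $\M$ have the $\D$-RIP of order $7K/\eta+1$ with constant $\delta\le\epsilon/4$. Then the matrix $\A$ with columns $\M\vd_j/\norm{\M\vd_j}_2$ satisfies~\eqref{eq:growth} with $\rho=4r/\epsilon^2$.
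\end{lem}
{\em Proof:} Let $\abs S\le7K/\eta$ and $j\in\ext(S)$. There is a unit vector $\vv\in\range(\D_S)$ with $\abs{\langle\M\vv,\M\vd_j\rangle}\ge\epsilon(1-\delta)$. The $\D$-RIP on $S\cup\{j\}$ shows that this inner product differs from $\langle\vv,\vd_j\rangle$ by at most $\delta$. So the projection of $\vd_j$ onto $\range(\D_S)$ has norm at least $\epsilon/2$. The squared norms of these projections sum over all $j$ to at most $r\abs S$. \qed

\subsection{Near-Oracle Guarantees}

\begin{thm}\label{thm:general}
Let $\al$ be $\phi$-smooth on a set $T$ of size at most $k$. Assume~\eqref{eq:growth} and $K\le n$. Outside an event of probability at most $\beta$, the following implication holds. If
\begin{equation}\label{eq:hyp}
\norm{\al}_\infty\le\Delta\tau\qquad\text{and}\qquad\norm{\Pj_S\e}_2^2\le\tau^2(\abs S+K)\quad\text{for all }S,
\end{equation}
then the output of Algorithm~\ref{alg:main} satisfies
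\begin{enumerate}
\item[(i)] $|\hat S|\le6K$ and $\|\Pj_{\hat S}\y-\A\al\|_2^2\le12K\tau^2$;
\item[(ii)] $|\hat J|\le12\rho K/\eta$, and $\hat J$ contains every $i$ with $\abs{\alpha_i}\ge2K^2\tau$.
\end{enumerate}
The algorithm always runs in time polynomial in $m$, $n$ and $\log(\rho\Delta)$.
\end{thm}

The main step is the next lemma, which bounds the expected weight of a missed atom. Write $s_i(t)$ and $c_i(t)$ for the values at the end of round $t$, where $t=0$ refers to the initial state.

\begin{lem}\label{lem:key}
Fix an atom $i$ and a vector $\y_0$. Let $\PP_a$ be the law of the algorithm on the input $\y_0+a\va_i$. Let $\mathcal E_t$ be the event that $i$ is live at the end of round $t$ and that $\abs{c_i(u)}\le2\kappa\theta_u$ for all $0\le u\le t$. There is an event $\mathcal F$, depending on $a$, such that $\PP_a(\mathcal F)\le\Gamma e^{-\kappa}$ for every $a$, and
\begin{equation}\label{eq:key}
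\int_{\RR}\E_a\left[\frac{\sqrt{s_i(t)}}{\theta_t}\,\mathbf 1_{\mathcal E_t\setminus\mathcal F}\right]da\le30\kappa\Gamma\qquad\text{for }0\le t\le R .
\end{equation}
\end{lem}

Lemma~\ref{lem:key} and Theorem~\ref{thm:general} are proved in Section~\ref{sec:proofs}. We first derive the results stated in the introduction.

\bigskip
{\em Proof of Theorem~\ref{thm:frames}:} Take $\A$ and $\rho=4096\kappa^4r$ as in Lemma~\ref{lem:frame}, and $\tau=\tau_0$ as in Lemma~\ref{lem:noise}. Then
\begin{equation}\label{eq:Kframe}
K=O\big(\kappa^{16}\Gamma r^{1/L}k\phi/\beta\big).
\end{equation}
For large $C$ we have $7K/\eta+1\le K_1$ and $(C\log\Delta)^{-2}\le\epsilon/4$, so~\eqref{eq:growth} holds. The coefficients with respect to $\A$ are $\alpha_i\norm{\M\vd_i}_2$. They are $\phi$-smooth, and they are at most $\Delta\tau$ in size when $\norm{\al}_\infty\le\Delta\sigma$. Since $K\ge24/\beta$, the noise bound in~\eqref{eq:hyp} fails with probability at most $\beta$.

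Suppose that $K\le n$, and let $\hat\x=\D_{\hat S}(\M\D_{\hat S})^\dag\y$. By Theorem~\ref{thm:general}, $\hat\x-\x$ is a combination of at most $7K$ atoms and $\norm{\M(\hat\x-\x)}_2^2\le12K\tau_0^2$. The $\D$-RIP gives $\norm{\hat\x-\x}_2^2\le24K\tau_0^2\le K_1\sigma^2$.

If $K>n$, use least squares on all atoms. The noise bound then gives $\norm{\M(\hat\x-\x)}_2^2\le2K\tau_0^2$, and we conclude in the same way. \qed

{\em Proof of Theorem~\ref{thm:exact}:} Let $\tau_1=b/(4n^2\Delta)$. If $\tau_0>\tau_1$, then $b\le\Delta^6\sigma$, and Theorem~\ref{thm:frames} applies with $\Delta^6$ in place of $\Delta$.

Otherwise, run the algorithm as above with $\tau=\tau_1$ and with $\Delta^5$ in place of $\Delta$. Suppose that all $\abs{\alpha_i}$, $i\in T$, lie in $[b/\Delta,b]$. The coefficients with respect to $\A$ then have size between $2n^2\tau_1$ and $\Delta^5\tau_1$. If $K\le n$, part (ii) of Theorem~\ref{thm:general} gives $T\subseteq\hat J$ and $|\hat J|\le12\rho K/\eta=O(\kappa^8rK)$. If $K>n$, the same two facts hold with $\hat J$ the set of all atoms.

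Let $\hat\x$ be the least squares estimate on $\hat J$. Then $\M(\hat\x-\x)=\Pj_{\hat J}\e$, whose squared norm is at most $\tau_0^2(|\hat J|+K)$. The claim follows from~\eqref{eq:Kframe} and the $\D$-RIP. \qed

\section{Proofs}
\label{sec:proofs}

Every seed enters $S$ and is never drawn again, so a run has at most $n+R$ draws. A weight $w_l$ is raised only while it is below $\Delta^2$. Its first nonzero value is at least $p_0$, and it at least doubles each time after that. Hence it is raised $O(\log(\Delta/p_0))$ times, which proves the claim about the running time.

\subsection{Proof of Lemma~\ref{lem:key}}

We compare the run with at most $\Gamma$ reference runs, none of which depends on $a$.

{\bfseries Transcripts.} A \emph{transcript} is the sequence of options drawn. Before the final rounding, the algorithm uses $\y$ only to make the draws. So the transcript determines $\Q$, all $s_l$ and $g_{lj}$, and all promotions. Given the transcript so far, each score $c_j=c_j[a]$ is an affine function of $a$ with slope $\sqrt{s_i}\,g_{ij}$. In particular $c_i[a]$ has slope $\sqrt{s_i}$.

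{\bfseries Reference runs.} A \emph{code} assigns to each of the $R$ rounds either the label \emph{quiet} or an integer $z$ with $\abs z\le16\kappa^2$, using integers for at most $L$ rounds. The number of codes is at most $(1+R(32\kappa^2+1))^L\le\Gamma$.

Fix a code. At the start of round $u$, let $\bar s$ be the current value of $s_i$, and let $a^0$ be the zero of the current function $c_i[\cdot]$. Put
$$
a'=a^0\quad\text{if the round is quiet},\qquad a'=a^0+\frac{z\,\theta_u}{4\kappa\sqrt{\bar s}}\quad\text{if its label is }z .
$$
If $\bar s=0$, put $a'=0$. The reference run follows Algorithm~\ref{alg:main} with two changes. Throughout round $u$ it uses the scores $c_j[a']$. In a quiet round it also deletes from each draw the options $(j,\pm)$ with $g_{ij}^2\ge\eta$. Its law $\PP'_{\rm code}$ on transcripts does not depend on $a$.

{\bfseries A supermartingale.} Now fix both $a$ and a code, and follow the true run. At a draw in round $u$, define $\xi(\mathit{stop})=0$ and
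\begin{equation}\label{eq:xi}
\xi(j,\pm)=\pm\frac{c_j[a]-c_j[a']}{\theta_u}=\pm\frac{(a-a')\sqrt{s_i}\,g_{ij}}{\theta_u}.
\end{equation}
Let $\tilde\xi=\xi$ where $\abs\xi\le1/(4\kappa)$, and $\tilde\xi=0$ elsewhere. Write $\langle\cdot\rangle$ for the average over the options of this draw under $\PP_a$, and put $\mu=\log\langle e^{-\tilde\xi}\rangle$. Then $\mu\le-\langle\tilde\xi\rangle+\langle\tilde\xi^2\rangle$.

For $\abs x\le1/4$ we have $e^{x-3x^2}\le1+x-x^2$. This follows by applying $\log(1+v)\ge v-v^2$, valid for $v\ge-1/2$, to $v=x-x^2$. Therefore
$$
\Big\langle\exp\big(\kappa(\tilde\xi+\mu)-3\kappa^2\tilde\xi^2\big)\Big\rangle\le\exp\big(\kappa\mu+\kappa\langle\tilde\xi\rangle-\kappa^2\langle\tilde\xi^2\rangle\big)\le1 .
$$
So the product of the factors $\exp(\kappa(\tilde\xi+\mu)-3\kappa^2\tilde\xi^2)$, evaluated at the options actually drawn, is a nonnegative supermartingale under $\PP_a$.

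Let $\mathcal F$ be the event that for some code this product ever exceeds $e^\kappa$. By Ville's maximal inequality and a union bound, $\PP_a(\mathcal F)\le\Gamma e^{-\kappa}$. Outside $\mathcal F$, every code and every initial segment of the run satisfy
\begin{equation}\label{eq:ville}
\sum(\tilde\xi+\mu)\le1+3\kappa\sum\tilde\xi^2 .
\end{equation}

{\bfseries The correct code.} Let $\omega$ be the transcript of the first $t$ rounds of a run in $\mathcal E_t\setminus\mathcal F$. Atom $i$ is live throughout $\omega$. Hence it is charged for every seed, and it is promoted at most $L$ times.

Label a round $u\le t$ quiet if $i$ is not promoted in it, and label all later rounds quiet. Since $\abs{c_i(u-1)}\le2\kappa\theta_{u-1}$, each round $u\le t$ has
$$
\abs{a-a^0}\sqrt{\bar s}\le4\kappa\theta_u .
$$
In each of the remaining rounds we can therefore choose an integer $\abs z\le16\kappa^2$ with $\abs{a-a'}\sqrt{\bar s}\le\theta_u/(4\kappa)$. This defines a code.

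Within a round $s_i\le\bar s$. So for this code,~\eqref{eq:xi} gives
\begin{equation}\label{eq:xibound}
\abs{\xi(j,\pm)}\le4\kappa\abs{g_{ij}}\ \text{ in quiet rounds},\qquad \abs{\xi(j,\pm)}\le\frac{\abs{g_{ij}}}{4\kappa}\ \text{ in the other rounds}.
\end{equation}
As $4\kappa\sqrt\eta=1/(4\kappa)$, every option that the reference run keeps has $\xi=\tilde\xi$. The options of $\omega$ are all kept, because a seed with $g_{ij}^2\ge\eta$ promotes $i$.

The weight of a kept option $o$ in the reference run is its true weight times $e^{-\xi(o)}$. At each draw, the ratio of the two probabilities of $o$ is thus
$$
e^{\xi(o)}\big\langle e^{-\xi}\mathbf 1_{\rm kept}\big\rangle\le e^{\tilde\xi(o)+\mu}.
$$

We now use the counter $h_i$. The promotions of $i$ divide $\omega$ into at most $L+1$ stretches. In each stretch, the seeds of quiet rounds contribute less than $\eta$ to $\sum g_{ij}^2$. All seeds together contribute at most $L(1+\eta)+\eta\le3L$. By~\eqref{eq:xibound},
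$$
\sum\tilde\xi^2\le16\kappa^2(L+1)\eta+\frac{3L}{16\kappa^2}\le\frac{5L}{16\kappa^2}\le\frac1{3\kappa},
$$
since $L\le\kappa$. Together with~\eqref{eq:ville}, this gives
\begin{equation}\label{eq:dominate}
\PP_a(\omega)\le e^2\sum_{\rm codes}\PP'_{\rm code}(\omega).
\end{equation}

{\bfseries Integration.} Fix a transcript $\omega$ of the first $t$ rounds with $s_i(t)>0$. The values of $a$ with $\abs{c_i(t)}\le2\kappa\theta_t$ form an interval of length $4\kappa\theta_t/\sqrt{s_i(t)}$. Only these values contribute to~\eqref{eq:key}, and those that do satisfy~\eqref{eq:dominate}. The right side of~\eqref{eq:dominate} does not depend on $a$. So the contribution of $\omega$ is at most $4\kappa e^2\sum_{\rm codes}\PP'_{\rm code}(\omega)$. Summing over $\omega$ gives $4e^2\kappa\Gamma\le30\kappa\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We split the proof into four lemmas. Call a run \emph{regular} if every seed $j$ of round $t$ has $\abs{c_j}\ge\kappa\theta_t/2$ when it is drawn, and if $\max_j\abs{c_j(t)}\le2\kappa\theta_t$ for all $0\le t\le R$. The weight missed after round $t$ is
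$$
B_t=\frac1{\theta_t}\sum_{i\in T}\abs{\alpha_i}\sqrt{s_i(t)} .
$$
The first lemma contains all the probability in the argument.

\begin{lem}\label{lem:good}
Outside an event of probability at most $\beta$, the hypothesis~\eqref{eq:hyp} implies that the run is regular and that $\sum_{t=0}^RB_t\le H$.
\end{lem}
{\em Proof:} Since $K\le n$, both $1/\beta$ and $k\Gamma$ are at most $\Delta$. Under~\eqref{eq:hyp}, the initial scores are at most $k\Delta\tau+\tau\sqrt{1+K}\le2\theta_0$.

In one draw, a seed with $\abs{c_j}<\kappa\theta_t/2$ is chosen with probability at most $2ne^{-\kappa/2}$. If some $\abs{c_j}>2\kappa\theta_t$, then \emph{stop} is chosen with probability at most $e^{-\kappa}$. So the probability that either ever happens is at most $3n(n+R)\Delta^{-32}\le\beta/4$.

For each $i\in T$, condition on $\e$ and on the other coefficients, and apply Lemma~\ref{lem:key} with $a=\alpha_i$. This gives events $\mathcal F_i$ of total probability at most $k\Gamma e^{-\kappa}\le\beta/4$. Let $\mathcal G$ be the event that~\eqref{eq:hyp} holds, the run is regular, and no $\mathcal F_i$ occurs.

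On $\mathcal G$, an atom $i\in T$ that is not live after round $t$ contributes at most $\tau/\theta_t\le1$ to $B_t$. If it is live, then $\mathcal E_t\setminus\mathcal F_i$ occurs. Since $\abs af(a)\le\phi$, the bound~\eqref{eq:key} shows that its expected contribution in this case is at most $30\kappa\Gamma\phi$. Hence
$$
\E\Big[\mathbf 1_{\mathcal G}\sum_{t=0}^RB_t\Big]\le31(R+1)\kappa\Gamma k\phi\le\beta H/2 ,
$$
and Markov's inequality finishes the proof. \qed

The second lemma bounds the residual from both sides.

\begin{lem}\label{lem:residual}
At the end of round $t$ of a regular run,
\begin{equation}\label{eq:upper}
\y^*\Q\y\le\norm{\e}_2^2+4\kappa\theta_t^2B_t .
\end{equation}
Under~\eqref{eq:hyp}, every soft projection with $\dim\Q\le K$ satisfies
\begin{equation}\label{eq:lower}
\y^*\Q\y\ge\norm{\e}_2^2-3K\tau^2 .
\end{equation}
\end{lem}
{\em Proof:} The first claim follows from
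$$
\y^*\Q\y=\e^*\Q\y+\sum_{i\in T}\alpha_i\sqrt{s_i}\,c_i\le\tfrac12\norm{\e}_2^2+\tfrac12\y^*\Q\y+2\kappa\theta_t^2B_t .
$$
For the second, Lemma~\ref{lem:round} gives a set $S$ with $\y^*\Q\y+K\tau^2\ge\norm{\Q_S\y}_2^2+\tau^2\abs S$. Moreover $\norm{\Q_S\y}_2^2\ge\norm{\Q_{S\cup T}\e}_2^2\ge\norm{\e}_2^2-\tau^2(\abs S+k+K)$, and $k\le K$. \qed

The third lemma transfers the growth condition to soft projections.

\begin{lem}\label{lem:softgrowth}
If $\dim\Q\le K$, then at most $12\rho K/\eta$ atoms have $s_l\le1-\eta/2$.
\end{lem}
{\em Proof:} Otherwise choose a set $J$ of such atoms with $12\rho K/\eta<\abs J\le13\rho K/\eta$. Lemma~\ref{lem:round}, with $\X=\A_J\A_J^*$ and $\lambda=2\rho$, gives a set $S$ with
$$
\sum_{l\in J}\norm{\Q_S\va_l}_2^2+2\rho\abs S\le(1-\eta/2)\abs J+2\rho K\le\abs J .
$$
In particular $\abs S\le7K/\eta$. By~\eqref{eq:growth} and $\epsilon^2=\eta/4$, the sum on the left is at least $(1-\eta/4)\abs J-\rho(\abs S+k)$. It follows that $\eta\abs J/4\le3\rho K$, a contradiction. \qed

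The last lemma shows that the extension does not cascade.

\begin{lem}\label{lem:dim}
Suppose that~\eqref{eq:hyp} holds, the run is regular, and $\sum_tB_t\le H$. Then $\dim\Q\le K/2$ at every draw.
\end{lem}
{\em Proof:} We first bound the dimension in terms of the number $q$ of seeds so far and the number $N$ of atoms promoted at least once.

The inequality $w_ls_l\le2p_l$ holds at all times. Indeed, it holds right after $w_l$ is raised, and $s_l$ never increases while $p_l$ never decreases. By Lemma~\ref{lem:soft}(c), $\dim\Q\le q+2\sum_lp_l$.

At every draw the live atoms satisfy $p_l\le w_ls_l$. So the same lemma gives $\sum_{l\text{ live}}p_lg_{lj}^2\le1$ for each seed $j$. A promotion of $l$ other than its first raises $p_l$ by at most $Fp_l\le(F/\eta)p_lh_l$, and $p_l$ was constant while $h_l$ accumulated. These promotions therefore add at most $Fq/\eta$ to $\sum_lp_l$. Hence
\begin{equation}\label{eq:dim}
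\dim\Q\le3Fq/\eta+2p_0N .
\end{equation}

We now use induction on the seeds. Suppose that $\dim\Q\le K/2$ when a seed $j$ is drawn. Let $\Q'$ be obtained from $\Q$ by adding only $j$ to $S$, so that $\dim\Q'\le K$. Let $q$ and $N$ include this seed and the promotions it causes.

Every promoted atom has been charged at least $\eta$ in total. By Lemma~\ref{lem:soft}(a) and (b), it satisfies $\va_l^*\Q'\va_l\le e^{-\eta}\le1-\eta/2$. Lemma~\ref{lem:softgrowth} gives $N\le12\rho K/\eta$, that is, $2p_0N\le K/4$.

Let $q_t$ be the number of seeds drawn so far in round $t$. Each of them lowers $\y^*\Q\y$ by at least $\kappa^2\theta_t^2/4$. Use~\eqref{eq:upper} at the end of round $t-1$, and~\eqref{eq:lower} for $\Q'$, to get
$$
q_t\,\kappa^2\theta_t^2/4\le16\kappa\theta_t^2B_{t-1}+3K\tau^2 .
$$
Since $\kappa\ge64$ and $\theta_t^2\ge\tau^2RF/\eta$, we obtain $q_t\le B_{t-1}+\eta K/(24RF)$. Summing over the rounds and using~\eqref{eq:K},
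$$
q\le H+\frac{\eta K}{24F}\le\frac{\eta K}{12F}.
$$
By~\eqref{eq:dim}, the dimension after the extension and the rebalancing is at most $K/4+K/4$. \qed

{\em Proof of Theorem~\ref{thm:general}:} Assume~\eqref{eq:hyp} and the conclusion of Lemma~\ref{lem:good}. The final soft projection has $\dim\Q\le K/2$ by Lemma~\ref{lem:dim}. Also $4\kappa\theta_R^2H=K\tau^2/6$. So Lemma~\ref{lem:round} and~\eqref{eq:upper} give
$$
\|\Q_{\hat S}\y\|_2^2+3\tau^2|\hat S|\le\norm{\e}_2^2+\tfrac53K\tau^2 .
$$
Let $\vv=\Pj_{\hat S}\y-\A\al$, which lies in $\range(\A_{\hat S\cup T})$. Then
$$
\|\Q_{\hat S}\y\|_2^2=\norm{\e-\vv}_2^2\ge\norm{\e}_2^2+\tfrac12\norm{\vv}_2^2-2\|\Pj_{\hat S\cup T}\e\|_2^2\ge\norm{\e}_2^2+\tfrac12\norm{\vv}_2^2-2\tau^2(|\hat S|+2K).
$$
Combining the two displays yields $\frac12\norm{\vv}_2^2+\tau^2|\hat S|\le6K\tau^2$, which is (i).

The bound on $|\hat J|$ is Lemma~\ref{lem:softgrowth}. Finally, each $i\in T$ has $\abs{\alpha_i}\sqrt{s_i(R)}\le H\theta_R\le K^2\tau$. If $\abs{\alpha_i}\ge2K^2\tau$, then $s_i(R)\le1/4$ and $i\in\hat J$. This proves (ii). \qed

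\section{Conclusion}
\label{sec:conclusion}

The near-oracle guarantee of~\cite{GN2} depends on near-optimal projections, and these are intractable in the worst case even when $\norm{\D}^2\le2$. We have shown that for generic coefficients the guarantee holds without them, up to a polylogarithmic factor, for every dictionary of polylogarithmic norm and every support. The proof also gives a reason to extend a support by correlated atoms: these are the atoms whose coefficients the algorithm may already have fitted.

Our results stop short of the ideal in three ways. The powers of the logarithm are large, so the guarantees are asymptotic, and we have not tested the method numerically. A failure probability $\beta$ costs a factor $1/\beta$. And when $\norm{\D}^2$ is polynomial in $n$, the loss in Theorem~\ref{thm:frames} is subpolynomial but not polylogarithmic. We do not know whether the exact rate $k\sigma^2\log n$ can be attained for tight frames, or a polylogarithmic loss for all dictionaries.

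\begin{thebibliography}{99}\small

\bibitem{BV} R.~Beier, B.~V\"ocking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006).

\bibitem{CENR} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell, P.~Randall, Compressed sensing with coherent and redundant dictionaries, Appl. Comput. Harmon. Anal. 31 (2011).

\bibitem{CP} E.~J. Cand\`es, Y.~Plan, Near-ideal model selection by $\ell_1$ minimization, Ann. Statist. 37 (2009).

\bibitem{CMS} G.~Chandrasekaran, R.~Meka, K.~Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211.

\bibitem{Clarkson} K.~L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

\bibitem{DNW} M.~A. Davenport, D.~Needell, M.~B. Wakin, Signal space CoSaMP for sparse recovery with redundant dictionaries, IEEE Trans. Inf. Theory 59 (2013).

\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, M.~W. Mahoney, Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method, NeurIPS, 2020.

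\bibitem{DFHPRR} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, A.~Roth, Generalization in adaptive data analysis and holdout reuse, NeurIPS, 2015.

\bibitem{EY} M.~Elad, I.~Yavneh, A plurality of sparse representations is better than the sparsest one alone, IEEE Trans. Inf. Theory 55 (2009).

\bibitem{Forster} J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. Syst. Sci. 65 (2002).

\bibitem{FKT} D.~Foster, H.~Karloff, J.~Thaler, Variable selection is hard, COLT, 2015.

\bibitem{GE} R.~Giryes, M.~Elad, OMP with highly coherent dictionaries, SampTA, 2013.

\bibitem{GN1} R.~Giryes, D.~Needell, Greedy signal space methods for incoherence and beyond, arXiv:1309.2676.

\bibitem{GN2} R.~Giryes, D.~Needell, Near oracle performance and block analysis of signal space greedy methods, arXiv:1402.2601.

\bibitem{GLMRT} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, K.~Talwar, Differentially private combinatorial optimization, SODA, 2010.

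\bibitem{KMS} H.~Kaplan, Y.~Mansour, U.~Stemmer, The sparse vector technique, revisited, COLT, 2021.

\bibitem{KKMR} J.~A. Kelner, F.~Koehler, R.~Meka, D.~Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409.

\bibitem{KNW} F.~Krahmer, D.~Needell, R.~Ward, Compressive sensing with redundant dictionaries and structured measurements, arXiv:1501.03208.

\bibitem{LMW} H.~Lin, V.~Mirrokni, D.~P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

\bibitem{MT} F.~McSherry, K.~Talwar, Mechanism design via differential privacy, FOCS, 2007.

\bibitem{ST} D.~A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004).

\bibitem{Tropp} J.~A. Tropp, On the conditioning of random subdictionaries, Appl. Comput. Harmon. Anal. 25 (2008).

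\bibitem{ZWJ} Y.~Zhang, M.~J. Wainwright, M.~I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, COLT, 2014.

\end{thebibliography}

\end{document}
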